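# Distributed Nash Equilibrium Seeking by Gossip Without Lipschitz Bounds on the Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often the players of a game on a graph must communicate to find its Nash equilibrium. Actions are unconstrained scalars, and the pseudo-gradient is continuous and $\mu$-strongly monotone. Each marginal cost is $\sigma$-Lipschitz in the player's *own* action and changes by at most $C$ when the action profile moves a distance of at most one. No Lipschitz condition is imposed on the interference. We give an event-triggered gossip algorithm that reaches root-mean-square error $\epsilon$ with an expected $\frac{\sigma+C}{\mu}\cdot\mathrm{polylog}$ broadcast bits per player, on average over the $N$ players. The bound holds for every interference graph, and $N$ and $1/\epsilon$ enter only through logarithms. The players share a slot clock and compute Gaussian averages of their own marginal costs exactly; silent slots and local computation are not counted. The proof rests on a Korn-type inequality for monotone maps. Under the same assumptions, with constant $\mu,\sigma,C$, any algorithm in which all players broadcast in every slot can need $\sqrt N-1$ broadcasts per player.

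## I. INTRODUCTION

In a networked game, the cost of a player depends on the actions of his neighbors in an *interference graph* [3]. In wireless networks, road networks and markets this graph is often dense and the interference is strong: many users share a link, and each affects its price as much as any other. The Lipschitz constant of the pseudo-gradient then grows with the number of players. So do the known bounds on the communication needed to reach an equilibrium.

In this work we show that this growth can be avoided in unconstrained strongly monotone games. Up to logarithms, the number of broadcasts per player is bounded in terms of two quantities that each player can read off his own cost: its curvature in his own action, and the oscillation of his marginal cost over unit distances.

*Literature review.* Gossip-based Nash equilibrium seeking was studied for aggregative games in [4]. Salehisadaghiani and Pavel [1], [2] treat general interference graphs, with each player estimating only his interference neighbors. They assume bounded gradients, a Lipschitz constant $\sigma_i$ in the player's own action, and a Lipschitz constant $L_i$ in the others' actions. Their separation of $\sigma_i$ from $L_i$ prompted the question answered here: is $L_i$ needed?

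Geometric rates over networks are obtained in [5], [6], and quantized messages are considered in [7]. The rates in [5], [6] depend on the Lipschitz constant $L_F$ of the whole pseudo-gradient. Even with full information, the optimal dimension-free bound for methods that update all players together is $O((L_F/\mu)\log(1/\epsilon))$ rounds [8].

For potential games, randomized coordinate descent needs only $\sigma$ [12]. For monotone games, the block-coordinate methods of [8]–[10], [13] assume Lipschitz continuity in the whole profile. When all $L_i$ equal $L$, the bounds of [8]–[10] in terms of $L$ are at least of order $\sqrt N L/\mu$ updates per player; see the comparison in [10]. Own-block Lipschitz constants and bounded operators are used in [11], with sublinear rates. As noted in [9], own curvature cannot suffice alone, because bilinear zero-sum coupling does not contribute to it.

We show that this obstruction is a large-scale one. Once the rotation of the pseudo-gradient is bounded at unit scale, own curvature bounds it at all other scales, up to a logarithm (Theorem 1). We then design an algorithm that exploits this bound (Theorems 2 and 3). On the congestion games of Section VI, it replaces bounds of order $N$ broadcasts per player by a polylogarithmic one. No algorithm in which the players broadcast in lockstep attains our bound over the whole class (Theorem 4). In exchange, the algorithm uses far more local computation than the cited methods, and it does not handle constraints.

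Several ingredients are borrowed. In fixed dimension, control of a vector field by its symmetric gradient is classical [14], [15]. The point of Theorem 1 is its linear dependence on $N$ when only the diagonal is bounded. We also use Gaussian smoothing [21], broadcast gossip [20], unbiased magnitude-dependent sparsification [18], optimistic corrections [17], and multipliers of Zames–Falb type [16].

### A. Notation and a Coupling Theorem

The Euclidean and operator norms are denoted by $\|\cdot\|$. The nuclear norm $\|\cdot\|_*$ is the sum of the singular values. For skew-symmetric $K$, $\|K\|_*$ is the maximum of $\langle K,Q\rangle=\operatorname{tr}K^TQ$ over skew-symmetric $Q$ with $\|Q\|\le1$. Throughout, $W$ is a standard Gaussian vector in $\mathbb R^N$.

We use the following case of Strassen's theorem [19]. Let $\xi$ and $Z$ be bounded real random variables with equal means and $\mathbb E(\xi-t)_+\le\mathbb E(Z-t)_+$ for all $t$. Then they can be coupled so that $\mathbb E[Z\mid\xi]=\xi$.

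## II. PROBLEM STATEMENT

Each player $i\in V=\{1,\dots,N\}$ chooses $x_i\in\mathbb R$. Let $N_I(i)$ be his set of neighbors in an undirected interference graph $G_I$, and let $\tilde N_I(i)=N_I(i)\cup\{i\}$. His cost $J_i$ is known only to him and depends only on the actions in $\tilde N_I(i)$. Let $F_i=\partial J_i/\partial x_i$ and $F=(F_i)_{i\in V}$.

**Assumption 1.** $F$ is continuous, and for some $\mu>0$,
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2\qquad\forall x,y\in\mathbb R^N.$$

**Assumption 2.** Each $F_i$ is $\sigma$-Lipschitz in $x_i$ when the other actions are fixed.

**Assumption 3.** $|F_i(x)-F_i(y)|\le C$ for all $i$ whenever $\|x-y\|\le1$.

Note that $\sigma\ge\mu$. Assumption 3 holds if $F_i(x)-\mu x_i$ is bounded, and it also holds if $F_i$ is $C$-Lipschitz. It implies
$$|F_i(x)-F_i(y)|\le C(1+\|x-y\|).\tag{1}$$
By Assumption 1, the game has a unique Nash equilibrium $x^*$, the zero of $F$. The players know $N,\mu,\sigma,C$ and a bound $R\ge\|x^*\|$.

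Time is divided into common slots. In each slot a player either stays silent or *broadcasts* a message, which reaches $N_I(i)$ within the slot. Local computation is exact and is not counted.

**Remark 1.** Suppose each $\tilde N_I(i)$ induces a connected subgraph of a communication graph $G_C$. Then a broadcast by $i$ takes $|N_I(i)|$ pairwise transmissions, all inside $\tilde N_I(i)$. This holds when $G_C$ contains a maximal triangle-free spanning subgraph of $G_I$, as in [1].

Our objective is to produce $x$ with $\mathbb E\|x-x^*\|^2\le\epsilon^2$, for a given $0<\epsilon\le1$, using few broadcasts.

## III. EVENT-TRIGGERED GOSSIP-BASED ALGORITHM

For $s\ge0$ let $F^s(x)=\mathbb EF(x+sW)$. Player $i$ can compute $F_i^s(x)$ from his own cost and the actions in $\tilde N_I(i)$.

The mechanism is as follows. A player is silent in most slots, and he speaks more often when his smoothed marginal cost is large. Each message moves his action by several components that fade at different rates. His neighbors reproduce the fading without further messages.

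Let $n\ge1$ be the least integer with
$$2^n\ge\max\Big\{\frac{C(1+R+\sqrt N)}{\sqrt{\mu\sigma}},\ \frac{\sqrt{5N\sigma/\mu}}{\epsilon}\Big\},\tag{2}$$
and set $\gamma=2C+4\sigma n$ and $\kappa=\gamma/\mu$. Let $A$ be a sufficiently large absolute constant. Let $T$ be the least power of two such that, with $\Lambda=1+\log_2T$,
$$T\ge A^4\Lambda^7(N\kappa)^2.\tag{3}$$
Define
$$\mathcal T=\{1,2,4,\dots,T\},\qquad \beta_\tau=1-\frac1{2\tau},\qquad \eta=\frac{A\Lambda}{\mu T},\qquad p=\frac{A^3\Lambda^7\kappa}{T}.\tag{4}$$
Thus $|\mathcal T|=\Lambda$ and $1/T\le p\le1$.

The algorithm starts from $x=0$ and runs for epochs $e=0,\dots,3n-1$. The smoothing radius $\rho_e=2^{\,n-|e-n|}$ first rises from $1$ to $2^n$ and then falls to $\rho_{3n}=2^{-n}$. Epoch $e$ has $T_e$ slots. The $T_e$ are independent, uniform on $\{T,\dots,2T-1\}$, and known to all players. All other randomness is private.

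Within an epoch, $x_t$ denotes the action profile at slot $t$. The steps are:

1- ***Initialization Step:*** The profile $x_0$ is the one reached so far. Set
$$b=\sqrt{\mu\sigma}\,\rho_e,\qquad s_t^2=\rho_e^2+\min\{t/T,1\}(\rho_{e+1}^2-\rho_e^2).$$
The offset is $o=F^1(0)$ if $e<n$ and $o=0$ otherwise; player $i$ needs only $o_i$. He sets registers $z_{j,\tau}=0$ for $j\in\tilde N_I(i)$ and $\tau\in\mathcal T$.

2- ***Gossiping Step:*** Player $i$ computes
$$g_{t,i}=F_i^{s_t}(x_t)-o_i,\qquad \pi_{t,i}=\min\{1,\ p(1+g_{t,i}^2/b^2)\}.\tag{5}$$
With probability $\pi_{t,i}$, he rounds $g_{t,i}/(b\pi_{t,i})$ randomly and without bias to an adjacent integer and broadcasts it. Let $\hat g_{t,i}$ be $b$ times this integer, or $0$ if he is silent.

3- ***Local Step:*** For each $j\in\tilde N_I(i)$, player $i$ sets
$$z_{j,\tau}\leftarrow\beta_\tau(z_{j,\tau}+\hat g_{t,j})\quad(\tau\in\mathcal T),\qquad x_{t+1,j}=x_{0,j}-\eta\sum_{\tau\in\mathcal T}z_{j,\tau}.$$

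Steps 2 and 3 are repeated for $t=0,\dots,T_e-1$. The output $x^{\rm out}$ is the profile at the end of the last epoch. All copies of an action agree, and each player stores data only about himself and his interference neighbors.

In compact form, let $\xi_t=\hat g_t-g_t$. Let $k_r=\sum_{\tau\in\mathcal T}\beta_\tau^r$ for $r\ge1$ and $k_r=0$ for $r\le0$. With all sequences equal to zero at negative times,
$$x_t-x_0=-\eta\,\big(k*(g+\xi)\big)_t\qquad(t\ge0).\tag{6}$$
Given the past, the coordinates of $\xi_t$ are independent and centered. If $\pi_{t,i}<1$, then $|g_{t,i}|/\pi_{t,i}\le b/(2p)$ and $g_{t,i}^2/\pi_{t,i}\le b^2/p$. Rounding contributes at most $b$. Hence, in all cases,
$$|\xi_{t,i}|\le a:=2b/p,\qquad \mathbb E[\xi_{t,i}^2\mid\text{past}]\le v:=4b^2/p.\tag{7}$$
These bounds do not depend on the size of $g_{t,i}$, which is the purpose of the rule (5).

## IV. CONVERGENCE FOR DIMINISHING SMOOTHING RADIUS

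The proof has three steps:

1. We bound the nuclear norm of the Jacobian of $F^s$ (Theorem 1).
2. We deduce that the gradient is almost uncorrelated with the gossip noise (Lemma 3).
3. We show that the gradient stays small in mean square through each epoch (Lemma 5), which gives convergence (Theorem 2).

By (1), $F^s$ is smooth for $s>0$, and it inherits Assumptions 1 and 2. Let $H^s$ be its Jacobian, with symmetric part $S^s$ and skew-symmetric part $K^s$. Then
$$sH^s(x)=\mathbb E[F(x+sW)W^T],\qquad S^s\succeq\mu I,\qquad \operatorname{tr}S^s\le N\sigma.\tag{8}$$
Assumptions 1–3 are in force throughout this section.

**Lemma 1.** *For all $s,s'\ge0$ and all $x,y$,*
$$\langle F^s(x)-F^{s'}(y),x-y\rangle\ge\mu\|x-y\|^2-N\sigma|s^2-s'^2|.$$

*Proof.* By symmetry assume $s\ge s'$, and let $r^2=s^2-s'^2$. Then $F^s(x)=\mathbb EF^{s'}(x+rW)$. Apply strong monotonicity of $F^{s'}$ to $x+rW$ and $y$, and take expectations. It remains to show $\mathbb E\langle F^{s'}(x+rW),rW\rangle\le N\sigma r^2$. In the $i$-th term we may subtract the value of $F_i^{s'}$ with $W_i$ set to zero, which is independent of $W_i$. Assumption 2 then bounds that term by $\sigma r^2$. ∎

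**Theorem 1.** *Under Assumptions 1–3, for every $x\in\mathbb R^N$:*

*i) $\|K^s(x)-K^{s'}(x)\|_*\le N\sigma\,(s/s'+s'/s)$ for all $s,s'>0$;*

*ii) $\|H^s(x)\|_*\le N\gamma$ for all $s\in[2^{-n},2^n]$.*

*Proof.* i) Let $Q$ be skew-symmetric with $\|Q\|\le1$. There are jointly Gaussian standard vectors $W,W'$ with $\mathbb E[W'W^T]=Q$. They satisfy $\mathbb E[W'\mid W]=QW$ and $\mathbb E[W\mid W']=-QW'$. By monotonicity and (8),
$$\begin{aligned}0&\le\mathbb E\langle F(x+sW)-F(x+s'W'),\,sW-s'W'\rangle\\&=s^2\operatorname{tr}H^s+s'^2\operatorname{tr}H^{s'}-ss'\langle K^s-K^{s'},Q\rangle.\end{aligned}$$
Both traces are at most $N\sigma$. Maximizing over $Q$ gives i).

ii) For a unit vector $u$, let $\omega=\langle u,W\rangle$. Since $W-\omega u$ is independent of $\omega$, (1) and (8) give
$$\langle\nabla F^1_i(x),u\rangle=\mathbb E\big[\omega\big(F_i(x+W)-F_i(x+W-\omega u)\big)\big]\le C\,\mathbb E[|\omega|+\omega^2]\le2C.$$
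Thus each row of $H^1$ has norm at most $2C$, and $\|K^1\|_*\le\|H^1\|_*\le2CN$. We pass from radius $1$ to radius $s$ in $n$ steps with ratios in $[1/2,2]$. By i), each step adds at most $2.5N\sigma$. Finally, $\|S^s\|_*\le N\sigma$. ∎

In particular, $F^s$ is Lipschitz with constant $L:=N\gamma$ at every radius used by the algorithm.

For the next two lemmas, fix $s\in[2^{-n},2^n]$, a vector $o$ and $h>0$, and let $\Phi=F^s-o$. Let $f$ be the Yosida approximation of $\Phi$, the smooth map defined by $f(w)=\Phi(w-hf(w))$.

**Lemma 2.** *At every point, $\partial_if_i>0$, $\ \sum_i\partial_if_i\le N\gamma$, and $|\partial_i^2f_i|\le(8\Lambda/s)\,\partial_if_i$.*

*Proof.* Let $H$ and $S$ denote $H^s$ and $S^s$ at $w-hf(w)$. The Jacobian of $f$ is $H(I+hH)^{-1}$, and $\|(I+hH)^{-1}\|\le1$. So its trace is at most $\|H\|_*\le N\gamma$.

Let $e_i$ be the $i$-th unit vector, and put $u=(I+hH)^{-1}e_i$ and $u'=(I+hH^T)^{-1}e_i$. Both have norm at most $1$, and
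$$\partial_if_i=u^TSu+h\|Hu\|^2=u'^TSu'+h\|H^Tu'\|^2>0.\tag{9}$$
Differentiating once more, and using the identity familiar from proofs of Korn's inequality [15],
$$\partial_i^2f_i=\langle u',D^2\Phi[u,u]\rangle=2u'^T(\partial_uS)u-u^T(\partial_{u'}S)u.\tag{10}$$

We next bound the derivatives of $S^s$. Let $r=s/\sqrt2$, let $q,q'$ be unit vectors, and put $X=q^TS^r(x+rW)q$. By (8), $X\in[\mu,N\sigma]$. Moreover,
$$q^TS^s(x)q=\mathbb EX,\qquad q^T\partial_{q'}S^s(x)q=r^{-1}\mathbb E[X\langle q',W\rangle].$$
Split the last expectation at $|\langle q',W\rangle|=t_0:=\sqrt{2\ln(N\sigma/\mu)}$. Its absolute value is at most
$$t_0\mathbb EX+N\sigma e^{-t_0^2/2}\le(t_0+1)\mathbb EX.$$
Hence $\pm\partial_{q'}S^s\preceq\lambda S^s$ with $\lambda=\sqrt2(t_0+1)/s$. By (9), (10) and the Cauchy–Schwarz inequality, $|\partial_i^2f_i|\le3\lambda\,\partial_if_i$. Since $\Lambda\ge1+\ln(N\sigma/\mu)$, we have $t_0+1\le\sqrt{3\Lambda}$, and so $3\lambda\le8\Lambda/s$. ∎

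In the next lemma, the vector $d$ may depend on the noise in an arbitrary way. It will represent the players' reaction to that noise.

**Lemma 3.** *Let $\mathcal M_0\subseteq\dots\subseteq\mathcal M_l$ be a filtration of a finite probability space, and let $\xi_u\in\mathbb R^N$ be $\mathcal M_u$-measurable. Suppose that, given $\mathcal M_{u-1}$, the coordinates of $\xi_u$ are independent, centered, bounded by $a$, and of variance at most $v$, where $0<v\le a^2$. Let $c_u,c_u'\in[-c,c]$ be constants, with $ca\le s/(50\Lambda)$. Let $\bar x$ be $\mathcal M_0$-measurable, let $d$ be $\mathcal M_l$-measurable, and put*
$$g=\Phi\Big(\bar x+d+\sum_uc'_u\xi_u\Big),\qquad \bar v=v\big(1+\ln(4a^2/v)\big).$$
*Then*
$$\mathbb E\Big\langle g,\sum_uc_u\xi_u\Big\rangle\le24\,l\,c^2\bar vN\gamma+\frac1{4h}\mathbb E\|d+hg\|^2.$$

*Proof.* *Step 1: we dominate the noise by independent variables.* Let $Z=\pm\min\{2a,\sqrt{v/U}\}$, with a fair sign and an independent $U$ uniform on $(0,1)$. Then $\mathbb EZ^2=\bar v$, and $\Pr(Z>t)=\frac12\min\{1,v/t^2\}$ for $0<t<2a$.

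Let $\xi$ be centered, bounded by $a$, and of variance at most $v$. Then $\mathbb E(\xi-t)_+\le\frac12(\sqrt{v+t^2}-t)$, and the left side vanishes for $t\ge a$. Therefore
$$\mathbb E(\xi-t)_+\le\begin{cases}\frac34\sqrt v-\frac t2,&0\le t<\sqrt v\\[2pt] \frac v{4t},&\sqrt v\le t<a\end{cases}\quad\le\ \mathbb E(Z-t)_+.$$
Applying this to $-\xi$ covers $t<0$. So Strassen's theorem applies.

For each history and each $(u,i)$, fix such a coupling. Given $\mathcal M_l$, draw the variables $Z_{u,i}$ independently from these couplings. Then $\mathbb E[Z_u\mid\mathcal M_l]=\xi_u$. Given $\mathcal H_{u-1}:=\mathcal M_{u-1}\vee\sigma(Z_1,\dots,Z_{u-1})$, the pairs $(\xi_{u,i},Z_{u,i})$ are independent over $i$, and each $Z_{u,i}$ has the law of $Z$.

In particular, $(Z_{u+1},\dots,Z_l)$ is independent of $\mathcal H_u$. Consequently, conditioning on $\mathcal M_{u-1}$ and on all the other $Z$-variables leaves $(\xi_{u,i},Z_{u,i})$ with its law given $\mathcal M_{u-1}$.

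*Step 2: we compare with a test point.* Put
$$\xi'=\sum_uc_u'\xi_u,\qquad P=\sum_u(c_u+c_u')Z_u,\qquad Y=f(\bar x+P).$$
Since $Y=\Phi(\bar x+P-hY)$, monotonicity gives
$$\langle g-Y,P-\xi'\rangle\le\langle g-Y,d+hY\rangle\le\frac1{4h}\|d+hg\|^2.$$
Also $\mathbb E\langle g,P-\xi'\rangle=\mathbb E\langle g,\sum_uc_u\xi_u\rangle$. It remains to bound
$$\mathbb E\langle Y,P-\xi'\rangle=\sum_{u,i}\mathbb E[Y_i\,\omega_{u,i}],\qquad \omega_{u,i}=(c_u+c_u')Z_{u,i}-c_u'\xi_{u,i}.$$

Fix $(u,i)$, and let $P^\circ$ be $P$ with $Z_{u,i}$ replaced by zero. The two vectors differ only in coordinate $i$, by at most $2c|Z_{u,i}|\le4ca$. By Lemma 2, $\partial_if_i$ varies by a factor of at most $e^{32/50}<2$ between $\bar x+P^\circ$ and $\bar x+P$. Thus
$$|Y_i-f_i(\bar x+P^\circ)|\le4c|Z_{u,i}|\,\partial_if_i(\bar x+P^\circ).$$
Under the conditioning of Step 1, $\bar x+P^\circ$ is fixed, and $\omega_{u,i}$ is centered with second moment at most $9c^2\bar v$. By the Cauchy–Schwarz inequality,
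$$\mathbb E[Y_i\omega_{u,i}]\le12c^2\bar v\,\mathbb E\,\partial_if_i(\bar x+P^\circ)\le24c^2\bar v\,\mathbb E\,\partial_if_i(\bar x+P).$$
Sum over $i$ using Lemma 2, and then over $u$. ∎

We turn to the dynamics. Let $\theta=1-1/T$. For sequences that vanish at negative times, define
$$(D_\tau y)_t=y_t-y_{t-\tau},\qquad \langle y,y'\rangle_\theta=\sum_{t\ge0}\theta^{2t}\langle y_t,y'_t\rangle,\qquad [y,y']=\sum_{\tau\in\mathcal T}\frac1\tau\langle D_\tau y,D_\tau y'\rangle_\theta.$$
By Parseval's identity on the circle $|\zeta|=\theta$, the form $[\cdot,\cdot]$ has multiplier $m(\zeta)=\sum_{\tau\in\mathcal T}\tau^{-1}|1-\zeta^\tau|^2$. Let $\tilde k(\zeta)=\sum_rk_r\zeta^r$ and
$$w_r=\sum_{\tau\in\mathcal T}\frac1\tau\Big((k_r-k_{r-\tau})-\theta^{2\tau}(k_{r+\tau}-k_r)\Big).$$
In Lemmas 4 and 5, the constants in $O(\cdot)$ are absolute and do not depend on $A$.

**Lemma 4.** *The following hold:*

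*i) $\operatorname{Re}\tilde k(\zeta)\ge-\Lambda/2$ and $|(1-\zeta)\tilde k(\zeta)|\le2\Lambda$ for $|\zeta|\le1$;*

*ii) $m(\zeta)\operatorname{Re}\tilde k(\zeta)\ge2^{-8}-2^{10}\Lambda^2|1-\zeta|^2$ for $|\zeta|=\theta$;*

*iii) $|w_r|\le c_0\Lambda/r$ for $r\ge1$, with an absolute constant $c_0$.*

*Proof.* i) We have $\tilde k(\zeta)=\sum_\tau\beta_\tau\zeta/(1-\beta_\tau\zeta)$, so
$$\operatorname{Re}\tilde k=\frac12\sum_\tau P_\tau-\frac\Lambda2,\qquad P_\tau=\frac{1-|\beta_\tau\zeta|^2}{|1-\beta_\tau\zeta|^2}\ge0.$$
The second bound follows from $|1-\zeta|\le2|1-\beta_\tau\zeta|$.

ii) Let $\delta=|1-\zeta|\in[1/T,2]$. Then $m\le\sum_\tau\min\{\tau\delta^2,4/\tau\}\le8\delta$.

Choose the largest $\tau\in\mathcal T$ with $\tau\delta\le1$, or $\tau=1$ if there is none. Then $1/2<\tau\delta\le2$ and
$$|1-\zeta^\tau|\ge\tau\delta\big(1-(\tau-1)\delta/2\big)\ge\tau\delta/2.$$
Hence $m\ge\delta/8$. With $\lambda=1/(2\tau)\in[\delta/4,\delta]$, we also have $P_\tau\ge\lambda/(\delta+\lambda)^2\ge1/(8\delta)$. Thus $m\operatorname{Re}\tilde k\ge2^{-7}-4\Lambda\delta$. Finally, $4\Lambda\delta\le2^{-8}+2^{10}\Lambda^2\delta^2$.

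iii) Since $0\le k_r\le\Lambda$, the terms with $\tau\ge r/2$ sum to $O(\Lambda/r)$. For $j\ge1$,
$$0\le k_j-k_{j+1}\le\sum_\tau\min\Big\{\frac1{2\tau},\frac{4\tau}{j^2}\Big\}=O(1/j).$$
So each of the at most $\Lambda$ terms with $\tau<r/2$ is $O(1/r)$. ∎

**Lemma 5.** *Fix an epoch and its initial profile, and let the epoch run for $2T$ slots. If $A$ is large enough, then*
$$\frac1T\sum_{t<2T}\mathbb E\|g_t\|^2\le\frac1{32}\big(\|g_0\|^2+Nb^2\big).$$

*Proof.* For the analysis, continue (6) forever, with $\xi_t=0$ for $t\ge2T$. There are finitely many possible histories. Put
$$\mathcal E=\mathbb E\|g\|_\theta^2,\qquad \mathcal B=T(\|g_0\|^2+Nb^2).$$

*Step 1: $\mathcal E$ is finite.* Fix a history, and let $x^\circ$ be the zero of $F^{\rho_{e+1}}-o$. For $t\ge T$ we have $\langle g_t,x_t-x^\circ\rangle\ge\mu L^{-2}\|g_t\|^2$. By (6), the sequence $x_t-x^\circ+\eta(k*g)_t$ is bounded. By causality, Lemma 4 i) and Parseval's identity on the unit circle,
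$$\sum_{t\le j}\langle g_t,(k*g)_t\rangle\ge-\frac\Lambda2\sum_{t\le j}\|g_t\|^2.$$
Since $\eta\Lambda\le\mu/L^2$ by (3), it follows that $\sum_{t\le j}\|g_t\|^2\le c'(1+\sum_{t\le j}\|g_t\|)$ with $c'$ independent of $j$. These sums therefore grow at most linearly in $j$, and all the series below converge.

*Step 2: monotonicity at all time scales.* Let $y_t=x_t-x_0$ and $\bar g_t=g_0$ for $t\ge0$. Apply Lemma 1 at the slots $t$ and $\max\{t-\tau,0\}$. Summed over $t$, the changes in squared radius are at most $3\tau\rho_e^2$. Hence
$$[g-\bar g,y]\ge\mu[y,y]-3\Lambda N\sigma\rho_e^2.$$
We have $[\bar g,\bar g]\le\Lambda\|g_0\|^2$ and $\mu[y,y]+[\bar g,y]\ge-[\bar g,\bar g]/(4\mu)$. Substituting (6) and dividing by $\eta$ gives
$$[g,k*g]\le\frac{3\mathcal B}A-[g,k*\xi].\tag{11}$$

*Step 3: the left side of (11).* By Lemma 4 ii),
$$[g,k*g]\ge2^{-8}\|g\|_\theta^2-2^{10}\Lambda^2\|D_1g\|_\theta^2.$$
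For $t\ge1$, Theorem 1 gives
$$\|g_t-g_{t-1}\|\le L\|x_t-x_{t-1}\|+L\sqrt{N|s_t^2-s_{t-1}^2|}.$$
By Lemma 4 i) and (7), $\mathbb E\|D_1y\|_\theta^2\le4\eta^2\Lambda^2(\mathcal E+2TNv)$. Therefore
$$\Lambda^2\,\mathbb E\|D_1g\|_\theta^2=O\Big(\Lambda^2\|g_0\|^2+\Lambda^4L^2\eta^2(\mathcal E+TNv)+\Lambda^2L^2N\rho_e^2\Big).$$
By (3) and (4),
$$\Lambda^2\le\frac TA,\qquad \Lambda^4L^2\eta^2\le\frac1{AT},\qquad v\le4Tb^2,\qquad \Lambda^2L^2\rho_e^2\le\frac{Tb^2}A.$$
It follows that
$$\mathbb E[g,k*g]\ge2^{-8}\mathcal E-O\big((\mathcal E+\mathcal B)/A\big).\tag{12}$$

*Step 4: the noise term.* Noise generated at slot $t$ or later is uncorrelated with $g_t$. Summation by parts gives
$$\mathbb E[g,k*\xi]=\sum_t\theta^{2t}\,\mathbb E\Big\langle g_t,\sum_{r\ge1}w_r\xi_{t-r}\Big\rangle.$$
For $\tau\in\mathcal T$ with $\tau<T$, let $I_\tau=[\tau,2\tau)$ and $\bar I_\tau=[1,2\tau)$. Let $I_T=[T,\infty)$ and $\bar I_T=[1,\infty)$. The sets $I_\tau$ partition the lags $r\ge1$.

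Fix $t$ and $\tau$, and write
$$x_t=\bar x+d_t-\eta\sum_{r\in\bar I_\tau}k_r\xi_{t-r},\qquad d_t=-\eta\sum_{r\in\bar I_\tau}k_rg_{t-r}.$$
Here $\bar x$ is determined before the slots $t-r$ with $r\in\bar I_\tau$, and at most $2\tau$ of those slots carry noise. Put $h=\eta\tau\Lambda$. Since $\sum_{r\in\bar I_\tau}k_r\le4\tau\Lambda$, Young's inequality gives $\|d+hg\|_\theta\le5h\|g\|_\theta$.

Apply Lemma 3 at radius $s_t$ with $c=A\Lambda^3\eta$. At lag $r$, take $c'_u=-\eta k_r$. Take $c_u=-A\Lambda^2\eta\tau w_r/c_0$ if $r\in I_\tau$, and $c_u=0$ otherwise. These coefficients are bounded by $c$, by Lemma 4 iii). Since $b\le\gamma\rho_e\le2\gamma s_t$, for large $A$ we have
$$ca=\frac{2b}{A\Lambda^3\gamma}\le\frac{s_t}{50\Lambda}.$$
Also $\bar v=O(\Lambda v)$, because $a^2/v=1/p\le T$. Summing over $t$, with $\sum_t\theta^{2t}\le T$, we obtain
$$-\sum_t\theta^{2t}\,\mathbb E\Big\langle g_t,\sum_{r\in I_\tau}w_r\xi_{t-r}\Big\rangle\le O\Big(A\Lambda^5\eta vN\gamma T+\frac{\mathcal E}{A\Lambda}\Big).$$
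By (4) and (7), $A\Lambda^6\eta v\gamma=4b^2/A$. Summing over the $\Lambda$ values of $\tau$ gives
$$-\mathbb E[g,k*\xi]\le O\big((\mathcal E+\mathcal B)/A\big).\tag{13}$$

By (11)–(13), $\mathcal E=O(\mathcal B/A)$ once $A$ is large. Since $\theta^{2t}\ge2^{-8}$ for $t<2T$, the lemma follows. ∎

**Theorem 2.** *Under Assumptions 1–3, for every interference graph, $\mathbb E\|x^{\rm out}-x^*\|^2\le\epsilon^2$.*

*Proof.* For $e<3n$, let $q_e=\mathbb E\|g_0\|^2/(N\mu\sigma\rho_e^2)$, where $g_0$ is the initial gradient of epoch $e$. Define $q_{3n}$ in the same way from $F^{\rho_{3n}}(x^{\rm out})$. By the choice of offset, $q_0=0$.

The length $T_e$ is independent of the run in Lemma 5, and $s_{T_e}=\rho_{e+1}\ge\rho_e/2$. Hence
$$\frac{\mathbb E\|g_{T_e}\|^2}{N\mu\sigma\rho_{e+1}^2}\le\frac{q_e+1}8.$$
The next initial gradient is $g_{T_e}$, except that $F^1(0)$ is added to it when $e+1=n$. By (1), (2) and $F(x^*)=0$, we have $\|F^1(0)\|^2\le N\mu\sigma\rho_n^2$. In all cases $q_{e+1}\le(q_e+1)/4+2$, and so
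$$q_e\le3\qquad(0\le e\le3n).\tag{14}$$

Lemma 1 with $s'=0$ and $y=x^*$ gives
$$\|x-x^*\|^2\le\frac{\|F^s(x)\|^2}{\mu^2}+\frac{2N\sigma s^2}\mu.$$
Take $s=2^{-n}$ and $x=x^{\rm out}$. By (14) and (2), $\mathbb E\|x^{\rm out}-x^*\|^2\le5N\sigma4^{-n}/\mu\le\epsilon^2$. ∎

## V. CONVERGENCE RATE

We now count the communication, and then compare with algorithms in which all players speak in every slot. Let
$$\ell=\log\Big(2+\frac{N(1+R)(\sigma+C)}{\mu\epsilon}\Big).$$

**Theorem 3.** *Under Assumptions 1–3, in the model of Section II and for every interference graph, the expected total number of broadcasts made by the algorithm is*
$$O\Big(N\,\frac{\sigma+C}\mu\,\ell^9\Big).$$
*Their expected total length is $O\big(N\frac{\sigma+C}\mu\ell^{10}\big)$ bits. The number of slots is $O\big(N^2(\frac{\sigma+C}{\mu})^2\ell^{10}\big)$, and player $i$ keeps $O(|\tilde N_I(i)|\,\ell)$ real numbers between slots. All constants are absolute.*

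*Proof.* By (5), Lemma 5 and (14), the expected number of broadcasts in one epoch is at most
$$\sum_{t<2T}p\big(N+\mathbb E\|g_t\|^2/b^2\big)\le3NpT=3A^3\Lambda^7\kappa N.$$

A transmitted integer has absolute value at most $1+\max\{1/p,|g_{t,i}|/b\}$. If $|g_{t,i}|\le b/p$, it takes $O(\Lambda)$ bits. Otherwise it takes $O(\Lambda+p|g_{t,i}|/b)=O(\Lambda pg_{t,i}^2/b^2)$ bits. In both cases the expected length in that slot is $O(\Lambda)\,p(1+g_{t,i}^2/b^2)$. A sender label adds $O(\Lambda)$ bits to each broadcast.

There are $3n$ epochs, each with fewer than $2T$ slots. Finally, $n=O(\ell)$, $\kappa=O(\ell(\sigma+C)/\mu)$, $\Lambda=O(\ell)$ and $T=O(\Lambda^7N^2\kappa^2)$. ∎

The next theorem shows that the silent slots cannot be removed.

**Theorem 4.** *For every $N=M^2$ with $M\ge2$, there are two games on the same interference graph that satisfy Assumptions 1–3 with $\mu=1$, $\sigma=11$, $C=17$ and $R=1$, and that have the following property. In the model of Section II, any algorithm that achieves $\mathbb E\|x-x^*\|^2\le1/(64M)$ on both games after $t$ slots has $t\ge\sqrt N-1$. This allows randomization, unlimited local computation and messages of any length.*

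*Proof.* For $w\in\mathbb R^2$, put $r=\|w\|$ and
$$\psi(w)=\min\{1,(2-r)_+\}\,(w_2,-w_1)+2\min\{\tfrac32,(r-\tfrac12)_+\}\,\frac wr,$$
with $\psi(0)=0$.

The symmetric part of the Jacobian of the first term vanishes outside $1\le r\le2$, and it has norm at most $1$ there. The second term is the gradient of a convex function whose Hessian is at least $I$ on that annulus. So $\psi$ is monotone. It is also $5$-Lipschitz, bounded by $4$, and equal to $(w_2,-w_1)$ for $r\le1/2$.

Divide the players into $M$ layers of size $M$. Two players interfere if they are in the same layer or in adjacent layers. Let $X_j$ be the sum of the actions in layer $j$, and let $q\in(0,1)$ solve $q^{-1}-q=1/M$. For $i$ in layer $j$, define
$$F_i(x)=x_i+\psi_1(X_j,X_{j+1})+\psi_2(X_{j-1},X_j).$$
For $j=1$, replace the last term by $-\chi$, where $\chi=\pm1/4$. For $j=M$, replace the middle term by $q$ times the projection of $X_M$ onto $[-1,1]$. Integrating in $x_i$ gives the costs.

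The map $F$ is the identity plus a sum of monotone maps. The stated constants follow from the bounds on $\psi$. Substitution shows that $x_i^*=\chi q^j/M$ in layer $j$. Since $q\ge e^{-1/(2M)}$, we have $|x_i^*|\ge1/(7M)$ in the last layer.

Only the first layer's costs depend on $\chi$, and information advances at most one layer per slot. If $t<M-1$, the last layer's output therefore has the same law for both signs. For one of the signs, its mean-square error is at least $M/(7M)^2>1/(64M)$. ∎

On these games, an algorithm in which everyone speaks in every slot needs at least $\sqrt N-1$ broadcasts per player. Theorem 3 gives $O(\log^9N)$ on average.

## VI. EXAMPLES

*Congestion with interfering links.* Consider a routing model of the kind simulated in [1]. Let $B$ be the link–user incidence matrix, with at most $q$ links on each route, and let
$$F(x)=\mu x-\chi+B^T\varphi(Bx).$$
Here $\chi$ is a vector of private valuations, and $\varphi$ maps link loads to link prices. Suppose $\varphi$ is monotone and $1$-Lipschitz, with coordinates in $[0,1]$. Links may affect each other asymmetrically, so the game need not have a potential.

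Assumptions 1–3 hold with $\sigma=C=\mu+q$, however many users share a link. In contrast, $L_F$ can be of order $N$, and each $L_i$ of order $\sqrt N$. For fixed $\mu$ and $q$, the bounds quoted in Section I are then at least of order $N$ updates per player. The bound of Theorem 3 is polylogarithmic.

*The logarithm in Theorem 1 is necessary.* For $N=2$, let
$$F(x)=x+\min\{0,\ln\|x\|\}\,(x_2,-x_1),\qquad F(0)=0.$$
The second term is bounded, and the symmetric part of its Jacobian has norm at most $1/2$. Assumptions 1–3 therefore hold, with $\mu=1/2$ and $\sigma=3/2$. By (8), $\|K^s(0)\|_*=2\ln(1/s)+O(1)$ as $s\to0$. In particular, our results cover games whose pseudo-gradient is not Lipschitz near the equilibrium.

## VII. CONCLUSIONS

In a monotone game, the players' own curvatures control how the rotation of the pseudo-gradient can change from one scale to the next. We used this fact to solve unconstrained strongly monotone games with scalar actions, under Assumptions 2 and 3, with $\frac{\sigma+C}\mu\cdot\mathrm{polylog}$ broadcast bits per player on average. The bound holds on every interference graph, and lockstep communication cannot match it.

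We have not shown that the factor $(\sigma+C)/\mu$ is optimal, and we have not optimized the logarithms or the constant $A$. Hard action constraints, players without a common clock, and a comparable bound on local computation remain open.

## REFERENCES

[1] F. Salehisadaghiani and L. Pavel, "Distributed Nash equilibrium seeking by gossip in games on graphs," arXiv:1610.01896, 2016.

[2] F. Salehisadaghiani and L. Pavel, "Distributed Nash equilibrium seeking in networked graphical games," *Automatica*, vol. 87, 2018.

[3] M. Kearns, M. L. Littman, and S. Singh, "Graphical models for game theory," *Proc. UAI*, 2001.

[4] J. Koshal, A. Nedić, and U. V. Shanbhag, "A gossip algorithm for aggregative games on graphs," *Proc. IEEE CDC*, 2012.

[5] T. Tatarenko, W. Shi, and A. Nedić, "Geometric convergence of gradient play algorithms for distributed Nash equilibrium seeking," *IEEE Trans. Automatic Control*, vol. 66, 2021.

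[6] M. Bianchi and S. Grammatico, "The END: Estimation network design for efficient distributed equilibrium seeking," arXiv:2208.11377, 2022.

[7] Z. Ren, C. Jiang, L. Wang, Y. Liu, and K. Ding, "Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels," arXiv:2608.12022, 2026.

[8] G. Kotsalis, G. Lan, and T. Li, "Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation," *SIAM J. Optimization*, vol. 32, 2022.

[9] C. Song and J. Diakonikolas, "Cyclic coordinate dual averaging with extrapolation," arXiv:2102.13244, 2021.

[10] J. Diakonikolas, "A block coordinate and variance-reduced method for generalized variational inequalities of Minty type," arXiv:2411.00979, 2024.

[11] F. Yousefian, A. Nedić, and U. V. Shanbhag, "On stochastic mirror-prox algorithms for stochastic Cartesian variational inequalities: Randomized block coordinate and optimal averaging schemes," *Set-Valued and Variational Analysis*, vol. 26, 2018.

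[12] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optimization*, vol. 22, 2012.

[13] N. Nguyen-Trung, I. Necoara, and Q. Tran-Dinh, "Optimistic gradient algorithms with randomized coordinate and variance reduction strategies for composite inclusions," arXiv:2611.00334, 2026.

[14] H. M. Reimann, "Ordinary differential equations and quasiconformal mappings," *Inventiones Mathematicae*, vol. 33, 1976.

[15] P. G. Ciarlet, "On Korn's inequality," *Chinese Annals of Mathematics, Ser. B*, vol. 31, 2010.

[16] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[17] L. D. Popov, "A modification of the Arrow–Hurwicz method for search of saddle points," *Mathematical Notes*, vol. 28, 1980.

[18] J. Wangni, J. Wang, J. Liu, and T. Zhang, "Gradient sparsification for communication-efficient distributed optimization," *Proc. NeurIPS*, 2018.

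[19] V. Strassen, "The existence of probability measures with given marginals," *Annals of Mathematical Statistics*, vol. 36, 1965.

[20] T. C. Aysal, M. E. Yildiz, A. D. Sarwate, and A. Scaglione, "Broadcast gossip algorithms for consensus," *IEEE Trans. Signal Processing*, vol. 57, 2009.

[21] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Foundations of Computational Mathematics*, vol. 17, 2017.
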